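# Learning Schemas for Unordered XML by Recovering a Hidden Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that infer DTDs build an automaton from the order of siblings, and unordered XML provides no such order. We show that for a large class of automata a suitable order can be computed from the examples. The class consists of the *partially ordered single occurrence automata* (poSOAs), which have one state per label and no cycles other than self-loops, read under commutative closure. It strictly contains the disjunctive multiplicity expressions. Over $n$ labels it has $2^{\Theta(n^2)}$ languages, against their $2^{O(n\log n)}$.

We prove that poSOAs are learnable in polynomial time and data from unordered positive examples. A characteristic sample has at most $n^2+n+1$ words, which is optimal within a factor of two. The result extends to whole schemas when trees are stored with shared subtrees. It rests on a characterization of the set families formed by the source-to-sink paths of an acyclic graph, which generalizes the classical characterization of comparability graphs.

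We also show two limits for learners that return a hypothesis from the target class. Windows of any fixed length $k\ge3$ are not learnable unless P = NP, and automata with cycles are not learnable unless NP ⊆ P/poly. Both classes are learnable when the order is visible.

## 1 Introduction

In data-centric XML, the children of a node form a multiset, and a schema says which multisets are allowed. Consider a catalogue in which the children of a *book* carry one of five sets of labels:

> {author, print, isbn}, {author, print, doi}, {author, online, doi},
> {editor, print, isbn}, {editor, print, doi}.

Edited books appear only in print, and online books are identified by a DOI. The five sets are the paths from $s$ to $t$ in the following graph.

```
s      → author, editor        print     → isbn, doi
author → print, online         online    → doi
editor → print                 isbn, doi → t
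```
**Figure 1.** A content model for books.

If the documents listed their children along these paths, we could learn the graph by joining consecutive labels [8]. This is the first step of the standard algorithms for DTD inference [2, 5]. With unordered documents we might sort the labels first, but the choice of order matters. Alphabetical order creates the path author → doi → editor → print, which admits a book with both an author and an editor.

Ciucanu and Staworko [4] initiated the learning of unordered schemas. They observed that the missing order prevents a reduction to automata inference, and they designed direct algorithms for *disjunctive multiplicity expressions* (DMEs). A DME describes independent groups of alternatives, so it cannot express Figure 1.

We ask how much of automata inference survives the loss of order. Our contributions are the following.

- **Structure.** We characterize the set families that consist of the $s$–$t$ paths of an acyclic graph, and we show how to find the graph (Theorem 4.4).
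- **Learning.** We learn every poSOA exactly, in polynomial time, from any set of positive examples containing a characteristic sample of at most $n^2+n+1$ words (Theorem 5.5). We assume nothing about how the other examples are chosen. The result extends to schemas, with trees stored as DAGs (Theorem 5.7).
- **Limits.** Under standard complexity assumptions, neither longer windows nor cycles can be allowed if the hypothesis must belong to the target class (Theorems 6.2 and 6.3).

Our learner outputs an automaton, even when the target is a DME. It returns the least language of the class consistent with the sample whenever there is one (Proposition 5.6). When there are several incomparable minimal languages, we do not claim that it returns one of them.

| Content models | Order visible | Order hidden |
|---|---|---|
| poSOAs (windows of length 2) | Yes [8] | **Yes** (Th. 5.5) |
| Windows of fixed length $k\ge3$ on sorted words | Yes [8] | No, unless P = NP (Th. 6.2) |
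| Single occurrence automata with cycles | Yes [8] | No, unless NP ⊆ P/poly (Th. 6.3) |

**Table 1.** Learnability in polynomial time and data from positive examples.

**Related work.** The closest work is [4], from which we take the framework and three ideas: using small words that contain prescribed labels as examples, embedding these words in trees, and compressing the trees. We do not rely on its algorithms. As printed, its Algorithm 1 returns $a^*\parallel b^*$ on every sample over $\{a,b\}$ containing $a,b,ab,aa,bb$, so it misses $(a\mid b)^+$. Our theorem covers this expression.

Multiplicity expressions were later extended with intervals [3]. Inference has also been studied for restricted expressions with interleaving [17] and for shape graphs over typed RDF data [13].

Recovering a graph from unordered paths is known in network inference. Rabbat, Figueiredo and Nowak [18] fit a random walk by expectation maximization. Gripon and Rabbat [12] give conditions for exact recovery of an undirected graph from its three-vertex paths.

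Section 4 follows the theory of transitive orientations developed by Gallai [6] and by Gilmore and Hoffman [9]. In particular, Lemma 4.3 adapts the triangle lemma presented by Golumbic [11]. McConnell [15] uses a related forcing relation for the consecutive-ones property. Our new ingredient is Lemma 4.2, which makes this theory apply to the product decompositions of an arbitrary set family.

**Organization.** Sections 2 and 3 give the definitions. Section 4 recovers the order from a whole family, and Section 5 recovers it from examples. Section 6 contains the negative results, and Section 7 concludes.

## 2 Preliminaries

We identify the alphabet $\Sigma$ with $\{1,\dots,n\}$. Its natural order $<$ is unrelated to the order that we seek.

**Unordered words.** An *unordered word* is a function $w:\Sigma\to\mathbb N_0$. Its *support* is $\mathrm{supp}(w)=\{a: w(a)>0\}$. We identify a subset of $\Sigma$ with its 0/1 vector, so sets are words and can be added and subtracted as vectors.

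**Automata.** A *single occurrence automaton* (SOA) is a directed graph $A$ on $\Sigma\cup\{s,t\}$ with no edge into $s$ or out of $t$. Its language $L(A)$ consists of the unordered words $a_1\cdots a_k$ such that $s,a_1,\dots,a_k,t$ is a walk.

A *poSOA* is an SOA whose only cycles are self-loops. For a poSOA $A$, let $\mathrm{Paths}(A)$ be the family of the sets of inner vertices of its simple $s$–$t$ paths. We call any family of this form a *path family*. We have
$$L(A)=\{w:\ \mathrm{supp}(w)\in \mathrm{Paths}(A),\ \text{and } w(a)\ge2 \text{ only if } a \text{ has a loop}\}.\tag{1}$$
A word is therefore validated by sorting it topologically and following the edges.

**Multiplicity expressions.** A DME has the form $D_1^{M_1}\parallel\dots\parallel D_m^{M_m}$, where $\parallel$ is multiset union and each $D_i$ is a disjunction of symbols with multiplicities. The multiplicities are $1,?,+,*$, and no symbol is used twice.

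Every DME is equivalent to a poSOA. For one factor $D^M$, connect $s$ to all its symbols and all its symbols to $t$. Add the edge $(s,t)$ if the factor accepts the empty word.

- If $M\in\{1,?\}$, put loops on the symbols marked $+$ or $*$.
- If $M\in\{+,*\}$, add all edges $(a,b)$ with $a\le b$ among its symbols.

To implement $\parallel$, connect the predecessors of $t$ in one automaton to the successors of $s$ in the next.

The inclusion is strict. In a DME, the pairs of occurring symbols that exclude each other form disjoint cliques. In Figure 1, *editor* excludes both *author* and *online*, which occur together. Moreover, automata with two layers already define $2^{\lfloor n^2/4\rfloor}$ languages, while there are only $2^{O(n\log n)}$ DMEs.

**Schemas.** A *schema* $S=(r,R)$ has a root label $r$ and a poSOA $R(a)$ for each label $a$. A finite unordered tree belongs to $L(S)$ if its root is labeled $r$ and, at every node labeled $a$, the labels of the children form a word of $L(R(a))$. The disjunctive multiplicity schemas of [4] are a special case.

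The smallest tree of a schema can be exponentially large [4]. We therefore allow trees to be given as DAGs in which equal subtrees are shared.

## 3 Learning framework

We use identification from characteristic samples [10, 14]. A *sample* is a finite set of positive examples.

**Definition 3.1.** A class is *learnable in polynomial time and data* if there is a polynomial-time algorithm with the following properties.

1. **Soundness.** Given $\Sigma$ and a sample $D$, it returns a member of the class whose language contains $D$, or *null* if there is none.
2. **Completeness.** Every language $L$ of the class has a *characteristic sample* $\mathit{CS}_L\subseteq L$, of total size polynomial in $n$, such that the output defines $L$ whenever $\mathit{CS}_L\subseteq D\subseteq L$.

We bound the total size of the characteristic sample, whereas [4] bounds only its cardinality. For lower bounds we use a standard observation [1].

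**Fact 3.2.** If $L'\subsetneq L$ both belong to the class, then $\mathit{CS}_L\not\subseteq L'$.

Otherwise the output on $\mathit{CS}_L\cup \mathit{CS}_{L'}$ would have to define both languages.

## 4 Recovering the order

In this section $\mathcal F$ is an arbitrary nonempty family of subsets of $\Sigma$. Two distinct symbols *co-occur* if some member contains both. We write $N(a)$ for the set of symbols that co-occur with $a$, and $\mathcal F_a=\{P\in\mathcal F:a\in P\}$.

**Factors.** A set $X\subseteq\Sigma$ *splits* a family $\mathcal G$ if
$$(P\cap X)\cup(Q\setminus X)\in\mathcal G\quad\text{for all }P,Q\in\mathcal G.$$
The splitting sets are closed under complement. They are also closed under intersection: mix $P$ with $Q$ along $X$, and then mix the result with $Q$ along $Y$. They are thus the unions of the blocks of a partition of $\Sigma$, and we call these blocks the *factors* of $\mathcal G$. A symbol that belongs to all members, or to none, is a factor by itself.

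For $b,c\in N(a)$, we write $b\equiv_a c$ if $b$ and $c$ lie in the same factor of $\mathcal F_a$.

**Valid orders.** Let $\prec$ be a linear order on $\Sigma$, extended with $s$ first and $t$ last. Let $\mathrm{Aut}(\mathcal F,\prec)$ be the acyclic automaton whose edges join consecutive elements of the sets $P\cup\{s,t\}$, for $P\in\mathcal F$. Every member of $\mathcal F$ is one of its paths. We call $\prec$ *valid* if $\{b:b\prec a\}$ splits $\mathcal F_a$ for every $a$.

**Lemma 4.1.** $\mathcal F$ is a path family if and only if it has a valid order. If $\prec$ is valid, then $\mathrm{Paths}(\mathrm{Aut}(\mathcal F,\prec))=\mathcal F$.

*Proof.* In an acyclic graph, two paths through $a$ can exchange their parts before $a$. So a topological order is valid for the family of paths.

Conversely, let $\prec$ be valid and let $s,a_1,\dots,a_k,t$ be a path of $\mathrm{Aut}(\mathcal F,\prec)$. If $k=0$, then $\emptyset\in\mathcal F$. Otherwise some member begins with $a_1$.

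Suppose that a member $P$ begins with $a_1,\dots,a_i$, and let $Q$ be a member that contributes the next edge of the path. Both contain $a_i$. Taking $P$ before $a_i$ and $Q$ from $a_i$ on gives a member that follows the path for one more edge. After the last edge we obtain $\{a_1,\dots,a_k\}\in\mathcal F$. ∎

An order is thus valid exactly when $b\equiv_a c$ implies that $a$ is not between $b$ and $c$. The next lemma relates these constraints for different symbols $a$.

**Lemma 4.2.** Let $b,b',c\in N(a)$, with $b\equiv_a b'$ and $b\not\equiv_a c$. Then $b,b'\in N(c)$ and $b\equiv_c b'$.

*Proof.* Let $X$ be the factor of $\mathcal F_a$ containing $b$ and $b'$, and fix a member $Q$ containing $a$ and $c$. For $P\in\mathcal F_a$ put $\hat P=(P\cap X)\cup(Q\setminus X)$. Since $c\notin X$, this is a member that contains $a$ and $c$ and agrees with $P$ on $X$. Hence $b,b'\in N(c)$.

Let $Y$ be the factor of $\mathcal F_c$ containing $b$, and take $P,P'\in\mathcal F_a$. The set $R=(\hat P\cap Y)\cup(\hat P'\setminus Y)$ belongs to $\mathcal F_c$ and contains $a$, so it belongs to $\mathcal F_a$. Therefore $\mathcal F_a$ also contains
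$$(R\cap X)\cup(P'\setminus X)=\big(P\cap(X\cap Y)\big)\cup\big(P'\setminus(X\cap Y)\big).$$
So the nonempty set $X\cap Y$ splits $\mathcal F_a$. As $X$ is a factor, $X\subseteq Y$, and thus $b'\in Y$. ∎

**Forcing classes.** An *arc* is an ordered pair $(a,b)$ of co-occurring symbols, with *tail* $a$ and *head* $b$. Whenever $b\equiv_a b'$, we link $(a,b)$ with $(a,b')$, and $(b,a)$ with $(b',a)$. The connected components of these links are the *forcing classes*. We write $[a,b]$ for the class of $(a,b)$. Reversing all arcs of a class $K$ gives a class $K^{-1}$.

By definition, $\prec$ is valid if and only if the arcs $(a,b)$ with $a\prec b$ form a union of classes.

**Lemma 4.3.** Let $a,b,c$ co-occur pairwise, and suppose that $K=[b,c]$ contains neither $(b,a)$ nor $(a,c)$. Then every $(b',c')\in K$ satisfies $(a,b')\in[a,b]$ and $(c',a)\in[c,a]$.

*Proof.* The conclusion holds for $(b,c)$. We assume it for $(b',c')\in K$ and follow one link.

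Suppose the link leads to $(b',c'')$, where $c'\equiv_{b'}c''$. We have $(b',a)\in[b,a]\neq K$, so $c'\not\equiv_{b'}a$. Lemma 4.2 gives $c'\equiv_a c''$, and hence $(c'',a)\in[c,a]$.

Suppose the link leads to $(b'',c')$, where $b'\equiv_{c'}b''$. We have $(a,c')\in[a,c]\ne K$, so $b'\not\equiv_{c'}a$. Lemma 4.2 gives $b'\equiv_a b''$, and hence $(a,b'')\in[a,b]$. ∎

We can now prove the main result of this section.

**Theorem 4.4.** A nonempty family is a path family if and only if none of its forcing classes equals its own reverse.

In that case, choose from each pair $\{K,K^{-1}\}$ one class in which the $<$-least symbol appearing in the class is a tail. The union $O$ of the chosen classes is a strict partial order, and each of its linear extensions is valid.

*Proof.* The forward arcs of a valid order form a union of classes containing exactly one of $(a,b)$ and $(b,a)$ for each arc. So the condition is necessary.

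Assume the condition. Then $O$ contains exactly one of $(a,b)$ and $(b,a)$ for each arc. To prove transitivity, let $(a,b),(b,c)\in O$. Since $(b,a)\notin O$, we have $a\not\equiv_b c$. By Lemma 4.2, $a$ and $c$ co-occur.

Suppose for contradiction that $(c,a)\in O$, and put
$$K_1=[a,b],\qquad K_2=[b,c],\qquad K_3=[c,a].$$
These classes lie in $O$, and the reverses of the three arcs do not. Lemma 4.3 therefore applies to all three rotations of the triangle. It shows that every tail of $K_{i+1}$ is a head of $K_i$, with indices modulo 3. Together with the choice rule, this gives
$$\min \mathrm{tails}(K_i)\le\min\mathrm{heads}(K_i)\le\min\mathrm{tails}(K_{i+1})\qquad(i=1,2,3).$$
All these minima are equal, so some symbol $x$ is both a tail and a head of $K_2$. By Lemma 4.3, $(a,x)\in K_1$ and $(x,a)\in K_3$. Both arcs then lie in $O$, a contradiction.

Thus $O$ is a strict partial order. The forward arcs of any linear extension are exactly $O$, which is a union of classes. The extension is therefore valid, and Lemma 4.1 applies. ∎

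For the book family there are two forcing classes, each the reverse of the other. They yield Figure 1 and its mirror image.

If $\mathcal F$ is the family of all cliques of a graph, then it is a path family exactly when the graph is transitively orientable. Theorem 4.4 then becomes the classical characterization of comparability graphs by implication classes [11].

## 5 Learning poSOAs from positive examples

Theorem 4.4 needs the factors of families that may be exponentially large. A sample does not show these factors directly, because a set missing from the sample may still belong to the target. We therefore use members that the learner can recognize however many other examples are present: the lightest ones.

**Lightest members.** The *weight* of a set $P$ is $\sum_{a\in P}2^a$, so distinct sets have distinct weights. A set $B$ is *feasible* in a family if some member contains it. In that case $\mu(B)$ denotes the lightest such member. We write $Bx$ for $B\cup\{x\}$ and $ab$ for $\{a,b\}$.

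**Lemma 5.1.** Let $X$ split a family $\mathcal G$. If $B$ and $B'$ are feasible and $B\cap X=B'\cap X$, then $\mu(B)\cap X=\mu(B')\cap X$. Consequently, if $x$ and $y$ lie in different factors and $Bxy$ is feasible, then
$$\mu(Bxy)=\mu(Bx)+\mu(By)-\mu(B).$$

*Proof.* The member $(\mu(B')\cap X)\cup(\mu(B)\setminus X)$ contains $B$. Hence $\mu(B)\cap X$ weighs at most as much as $\mu(B')\cap X$. By symmetry, the two sets are equal.

For the identity, let $X$ be the factor containing $x$. On $X$ we have $\mu(Bxy)=\mu(Bx)$ and $\mu(By)=\mu(B)$. Outside $X$ we have $\mu(Bxy)=\mu(By)$ and $\mu(Bx)=\mu(B)$. ∎

Now consider a path family $\mathcal G$ with a valid order $\prec$. If $\mathrm{Aut}(\mathcal G,\prec)$ has a path from $u$ to $v$, let $\sigma(u,v)$ be the lightest set of inner vertices of such a path. This set is empty exactly when $(u,v)$ is an edge. The segments of a path can be chosen independently. So for a feasible set $B=\{a_1\prec\dots\prec a_k\}$,
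$$\mu(B)=B+\sigma(s,a_1)+\sigma(a_1,a_2)+\dots+\sigma(a_k,t),\tag{2}$$
and $\mu(\emptyset)=\sigma(s,t)$.

**Lemma 5.2.** In a path family with a valid order $\prec$, a set $B=\{a_1\prec\dots\prec a_k\}$ with $k\ge2$ is feasible if and only if its symbols co-occur pairwise. In that case
$$\mu(B)=\sum_{i=1}^{k-1}\mu(a_ia_{i+1})-\sum_{i=2}^{k-1}\mu(a_i).$$

*Proof.* If the symbols co-occur pairwise, concatenate paths from $s$ to $a_1$, from each $a_i$ to $a_{i+1}$, and from $a_k$ to $t$. The formula follows by expanding each term with (2). ∎

For a family $\mathcal G$, let $\Delta(\mathcal G)$ be the undirected graph on $\Sigma$ that joins distinct symbols $x$ and $y$ in either of two cases:

- **(a)** $\{x\}$ and $\{y\}$ are feasible, but $\{x,y\}$ is not;
- **(b)** for some $B$ with $|B|\le2$ and $Bx$ feasible, $y$ belongs to exactly one of $\mu(Bx)$ and $\mu(B)$.

**Lemma 5.3.** The factors of a nonempty path family $\mathcal G$ are the connected components of $\Delta(\mathcal G)$.

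*Proof.* No edge joins different factors. For (a) this follows by mixing two members, and for (b) it follows from Lemma 5.1. It remains to show that every component $X$ splits $\mathcal G$.

Put $Y=\Sigma\setminus X$ and fix a valid order $\prec$. Suppose that $u\prec y\prec v$ lie on a common $s$–$t$ path and that $y\in Y$. By (b), adding $y$ to $\{u,v\}\cap\Sigma$ does not change $\mu$ on $X$. By (2), this says that
$$\sigma(u,v)\cap X=\big(\sigma(u,y)\cup\sigma(y,v)\big)\cap X.\tag{3}$$
The same statement holds with $X$ and $Y$ exchanged.

Take $P,Q\in\mathcal G$ and let $R=(P\cap X)\cup(Q\cap Y)$. Any two symbols of $R$ co-occur: in $P$ if both are in $X$, in $Q$ if both are in $Y$, and by (a) otherwise. So some $s$–$t$ path passes through all of $R$. Let $u\prec v$ be consecutive in $R\cup\{s,t\}$. We show that $(u,v)$ is an edge, which gives $R\in\mathcal G$.

Let $p,p'$ be the consecutive elements of $(P\cap X)\cup\{s,t\}$ with $p\preceq u\prec v\preceq p'$. Between them, the path $P$ has the form $p=y_0,y_1,\dots,y_m,p'$, with $y_1,\dots,y_m\in Y$. We have $\sigma(y_m,p')=\emptyset$ and $\sigma(y_{i-1},y_i)=\emptyset$. Applying (3) to $y_{i-1}\prec y_i\prec p'$ for $i=m,\dots,1$ gives
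$$\sigma(p,p')\cap X=\emptyset.$$

Either $u=p$, or $u\in Y$ and (3) applies to $p\prec u\prec p'$. In both cases $\sigma(u,p')\cap X=\emptyset$. Likewise, either $v=p'$, or $v\in Y$ and (3) applies to $u\prec v\prec p'$. In both cases $\sigma(u,v)\cap X=\emptyset$.

The symmetric argument with $Q$ gives $\sigma(u,v)\cap Y=\emptyset$. Hence $(u,v)$ is an edge. ∎

An order that is valid for $\mathcal F$ is valid for each nonempty $\mathcal F_a$, since mixing two sets that contain $a$ preserves $a$. So Lemma 5.3 applies to $\mathcal F_a$. The lightest member of $\mathcal F_a$ containing $B$ is the lightest member of $\mathcal F$ containing $Ba$. Consequently, *the forcing classes of a path family can be computed in polynomial time from the table of $\mu(B)$ for the feasible sets $B$ with $|B|\le4$.*

**The algorithm.** This already gives a characteristic sample of $O(n^4)$ words. To reach $O(n^2)$, we compute most of the table from its entries for pairs, using Lemma 5.2. A further example is needed only when the result depends on a part of the order that is still unknown.

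The algorithm keeps a table $m$, intended to equal $\mu$, and an equivalence relation $\approx$ on arcs. We need three definitions.

- An ordering $(a_1,\dots,a_k)$ of a set is *admissible* if there are no $h<i<j$ with $(a_i,a_h)\approx(a_i,a_j)$.
- Its *candidate* is the vector $\sum_{i=1}^{k-1}m(a_ia_{i+1})-\sum_{i=2}^{k-1}m(a_i)$.
- A set $P$ is *certified* by a family $\mathcal D$ if, for every $B\subseteq P$ with $|B|\le2$, some $Q\in\mathcal D$ satisfies $B\subseteq Q\subseteq P$.

Every member of $\mathcal D$ is certified. If $\mathcal D$ is contained in a path family $\mathcal F$, then every certified set $P$ belongs to $\mathcal F$. Indeed, in a valid order, any two consecutive elements of $P\cup\{s,t\}$ are also consecutive in $Q\cup\{s,t\}$ for some $Q\in\mathcal D$, so they form an edge.

---

**Algorithm 1.** Learning a poSOA from a set $D$ of unordered words.

1. Let $\mathcal D$ be the family of supports of $D$. For every set $B$ of size at most 2 that is feasible in $\mathcal D$, let $m(B)$ be the lightest member of $\mathcal D$ containing $B$. Let $\approx$ be equality on the arcs of $\mathcal D$.
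2. Process the sets $B$ of three, and then of four, pairwise co-occurring symbols, in a fixed order. Compute the candidates of the admissible orderings of $B$.
   - If they all agree, let $m(B)$ be their common value.
   - Otherwise call $B$ *contested*. Let $m(B)$ be the lightest candidate that is a certified set containing $B$. For each of these orderings $(a_1,\dots,a_k)$ whose candidate differs from $m(B)$, merge the $\approx$-classes of $(a_2,a_1)$ and $(a_2,a_k)$, and also those of the two reversed arcs.
3. Using $m$ in place of $\mu$, compute the forcing classes by Lemma 5.3, and an order $\prec$ by Theorem 4.4.
4. If any part of steps 2 and 3 cannot be carried out, let $\prec$ be $<$ instead.
5. Return $\mathrm{Aut}(\mathcal D,\prec)$, with a loop on every symbol that occurs at least twice in some word of $D$.

---

The algorithm runs in polynomial time. It is sound by (1), whichever order it uses. The next lemma is the core of completeness.

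**Lemma 5.4.** For every nonempty path family $\mathcal F$ there is a collection $\mathcal C$ of at most $\binom n2$ feasible sets with the following property. Suppose that $\mathcal D\subseteq\mathcal F$ contains $\mu(B)$ for all feasible $B$ with $|B|\le2$, and certifies $\mu(B)$ for all $B\in\mathcal C$. Then Algorithm 1 returns an automaton whose path family is $\mathcal F$.

*Proof.* Let $\mathcal D\subseteq\mathcal F$ contain $\mu(B)$ for all feasible $B$ with $|B|\le2$. Then $\mathcal D$ and $\mathcal F$ have the same arcs, and step 1 sets $m=\mu$ on these sets. We claim that step 2 preserves three invariants, as long as $\mu(B)$ is certified for each contested set $B$.

- **(I1)** Every computed value $m(B)$ equals $\mu(B)$.
- **(I2)** Every admissible ordering of an already processed triple $B$ has candidate $\mu(B)$.
- **(I3)** Each $\approx$-class is contained in a forcing class of $\mathcal F$.

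Let $B$ be the next set, and fix a valid order. By (I3), the ordering that it induces on $B$ is admissible. By Lemma 5.2, its candidate is $\mu(B)$. Any other certified set containing $B$ belongs to $\mathcal F$, and so is heavier. This proves (I1).

If $B$ is a triple, the merges make every ordering with a wrong candidate inadmissible. An inadmissible ordering never becomes admissible again. This proves (I2).

For (I3), let $(a_1,\dots,a_k)$ be an admissible ordering with a wrong candidate, and put $C=\{a_2,\dots,a_{k-1}\}$. The candidate equals
$$\mu(Ca_1)+\mu(Ca_k)-\mu(C).$$
For $k=3$ this is the definition. For $k=4$ it follows from (I2), applied to $(a_1,a_2,a_3)$ and $(a_2,a_3,a_4)$. The candidate differs from $\mu(B)$, so Lemma 5.1, applied to $\mathcal F_{a_2}$, gives $a_1\equiv_{a_2}a_k$. The merges therefore preserve (I3).

Let $\mathcal C$ be the collection of contested sets in the run on $\mathcal D=\mathcal F$, where every member is certified. At each of them, the first merge joins two distinct $\approx$-classes, because the ordering was admissible. The reverses of these classes are also joined. The four classes are distinct, since no forcing class is its own reverse. So the number of classes, initially at most $n(n-1)$, drops by at least two. Hence $|\mathcal C|\le\binom n2$.

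Now let $\mathcal D$ be as in the statement. Whether a set is contested, and which merges follow, depends only on $m$ and $\approx$. By induction and (I1), the run on $\mathcal D$ has the same states as the run on $\mathcal F$. Step 3 therefore finds a valid order $\prec$.

Finally, by (2), each edge $(u,v)$ of $\mathrm{Aut}(\mathcal F,\prec)$ is contributed by $\mu(\{u,v\}\cap\Sigma)\in\mathcal D$. So $\mathrm{Aut}(\mathcal D,\prec)=\mathrm{Aut}(\mathcal F,\prec)$, and Lemma 4.1 finishes the proof. ∎

**The characteristic sample.** The empty language needs no examples. For any other target $A$, put $\mathcal F=\mathrm{Paths}(A)$ and take the following words:

1. $\mu(B)$, for each feasible $B$ with $|B|\le2$;
2. $\mu(B)$, for each $B\in\mathcal C$;
3. $\mu(a)$ with a second occurrence of $a$, for each symbol $a$ that has a loop and occurs in $\mathcal F$.

There are at most $1+2n+2\binom n2=n^2+n+1$ of them. On every sample that contains them and is contained in $L(A)$, Lemma 5.4 and (1) show that the output defines $L(A)$.

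For a lower bound, consider the language of all subsets of $\Sigma$. It is defined by the automaton with all forward edges, in any order. Removing a single set of size at most 2 leaves a path family:

- for $\{u,v\}$, put $u$ first and $v$ last, and delete $(u,v)$;
- for $\{u\}$, put $u$ first and delete $(u,t)$;
- for $\emptyset$, delete $(s,t)$.

By Fact 3.2, a characteristic sample must contain all these $1+n+\binom n2$ sets. We have proved our main result.

**Theorem 5.5.** The class of poSOAs is learnable in polynomial time and data from unordered positive examples. Every target has a characteristic sample of at most $n^2+n+1$ words, each of length at most $n+1$. Every learner for this class needs at least $(n^2+n+2)/2$ words for some target.

We can also decide in polynomial time whether an explicitly listed family $\mathcal F$ is a path family. We run Algorithm 1 on $\mathcal F$ and check whether the output has exactly $|\mathcal F|$ paths.

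**Minimality.** The use of certified sets gives a guarantee that does not refer to a target.

**Proposition 5.6.** If there is a least poSOA language $L$ containing a sample $D$, then Algorithm 1 returns an automaton for $L$.

*Proof.* This is clear for $D=\emptyset$. Otherwise let $\mathcal F$ be the family of supports of $L$. Suppose that some $P\in\mathcal F$ is not certified, as witnessed by $B$. Then $\mathcal D$ is contained in the family of all sets $Q$ that do not satisfy $B\subseteq Q\subseteq P$.

This is a path family. If $B=\{u,v\}$, use the order $P\setminus B,\ u,\ \Sigma\setminus P,\ v$, with all forward edges except $(u,v)$. If $B=\{u\}$, do the same with $t$ in place of $v$. If $B=\emptyset$, put $P$ first and omit the edges from $P\cup\{s\}$ to $t$. With loops on all symbols, we obtain a language that contains $D$ but not $P$, contrary to the choice of $L$.

So every member of $\mathcal F$ is certified. In particular, for a feasible $B$ with $|B|\le2$, some $Q\in\mathcal D$ satisfies $B\subseteq Q\subseteq\mu(B)$, which forces $Q=\mu(B)$. Lemma 5.4 now applies. Finally, a symbol repeated in a word of $L$ is repeated in a word of $D$, since otherwise its loop could be removed. ∎

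**From words to trees.** To learn a schema, we return *null* if two examples have different root labels. Otherwise, for each label $a$, we run Algorithm 1 on the words of children of the nodes labeled $a$. These words can be read from the DAGs without unfolding them. The procedure is sound and runs in polynomial time.

For completeness, let $S=(r,R)$ have a nonempty language. Call a label *productive* if it is the root label of a finite tree that obeys all the rules. We delete all edges incident to other labels, which does not change $L(S)$.

We build a tree $T_b$ for each productive label $b$, in increasing order of the minimum height of such a tree. The children of its root are one copy of $T_c$ for each $c$ in some member of $\mathrm{Paths}(R(b))$ made of earlier labels. The support of the root's children in a tree of minimum height is such a member. Together, the trees $T_b$ form a DAG with at most $n$ nodes.

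Suppose that $a$ occurs in some tree of $L(S)$. Choose distinct labels $r=c_0,\dots,c_k=a$ such that each $c_{i+1}$ lies in some $P_i\in\mathrm{Paths}(R(c_i))$. For each word $w$ in the characteristic sample of $R(a)$, build a tree along this spine. For $i<k$, the node $c_i$ has as children the next spine node and the trees $T_b$ for $b\in P_i\setminus\{c_{i+1}\}$. The last node has $w(b)$ copies of each $T_b$.

These trees belong to $L(S)$. Any sample from $L(S)$ that includes them yields the correct rule for every label occurring in $L(S)$, and hence an equivalent schema.

**Theorem 5.7.** Schemas with poSOA content models are learnable in polynomial time and data from positive examples given as DAGs. A characteristic sample consists of $O(n^3)$ trees, each stored with at most $2n$ nodes.

## 6 Impact of longer windows and cycles

A poSOA checks only pairs of neighbouring labels, and it never returns to a label that it has left. When the order is visible, both restrictions can be dropped, because the learner only has to collect windows [8]. We show that each restriction matters when the order is hidden.

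**Longer windows.** A *$k$-window model* consists of a linear order $\prec$ on $\Sigma$ and a set $T$ of strings of length $k$. To test a word, we sort it by $\prec$, prepend $s^{k-1}$ and append $t^{k-1}$. The word is accepted if every *window*, that is, every substring of length $k$, belongs to $T$. For $k=2$ these models define exactly the poSOA languages.

Fix $k\ge3$. We reduce from BETWEENNESS, which is NP-complete [16]. An instance is a list of triples $(a,b,c)$ of distinct elements. A solution is a linear order that places $b$ between $a$ and $c$ in every triple.

Our gadget has the symbols $W=\{1,\dots,3k\}$, divided into three consecutive *blocks* of size $k$. Let $\Pi$ consist of all pairs inside a block, together with $\{k,k+1\}$ and $\{2k,2k+1\}$. Let $T_0$ be the set of windows of $W$ and of the sets $W\setminus\pi$, for $\pi\in\Pi$. Let $\mathcal H$ be the language of $(<,T_0)$. It is a family of sets, and its size depends only on $k$.

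*No set $W\setminus\{i\}$ belongs to $\mathcal H$.* To see this, regard $s$ and $t$ as positions $0$ and $3k+1$. Choose an interval $J$ of $k+1$ positions that contains the block of $i$ and does not have $i$ as an endpoint. Then $J\setminus\{i\}$ is a window of $W\setminus\{i\}$. It is not a window of $W$, and it is a window of $W\setminus\pi$ only if $\pi\cap J=\{i\}$. But every pair of $\Pi$ that contains $i$ lies inside $J$.

Given an instance $I$, make a copy of $\mathcal H$ for each triple $(a,b,c)$. Rename positions $1$, $k+2$ and $3k$ as $a$, $b$ and $c$, and use fresh symbols for all other positions. Let $L_I$ be the union of these copies. It can be listed in polynomial time.

**Lemma 6.1.** If $I$ has a solution, then some $k$-window model defines $L_I$. The order of any $k$-window model defining $L_I$ solves $I$.

*Proof.* Extend a solution to the fresh symbols so that each copy appears in increasing or decreasing order. Let $T$ be the union of the corresponding copies of $T_0$, mirrored where necessary. This model accepts all of $L_I$.

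Let $x_1\cdots x_m$ be any accepted word, in sorted order. No window in $T$ has $s$ and $t$ at distance at most two, so $m\ge2$. Neighbouring symbols in a window of $T_0$ are at most three positions apart, while the three renamed positions are at least four apart. So each pair $x_ix_{i+1}$ contains a fresh symbol, which identifies a copy.

Since $k\ge3$, successive pairs lie in a common window and identify the same copy. All windows with at least two symbols of $\Sigma$ come from this copy. In particular $s^{k-2}x_1x_2$ does, so one of the words generating the copy begins with $x_1$. The window $s^{k-1}x_1$ therefore belongs to the copy too, and similarly for $x_mt^{k-1}$. Hence the word belongs to $L_I$.

Conversely, let $(\prec,T)$ define $L_I$. Consider one copy $W$ and a pair $\{x,y\}\in\Pi$. Suppose that at least $k-1$ symbols of $W$ lie strictly between $x$ and $y$. A window of $W\setminus\{x\}$ that does not span the gap left by $x$ is a window of $W$. A window that spans the gap cannot reach $y$, so it is a window of $W\setminus\{x,y\}$. Thus $W\setminus\{x\}$ is accepted. Its fresh symbols place it in this copy of $\mathcal H$, which is impossible.

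So at most $k-2$ symbols of $W$ separate any pair of $\Pi$. It follows that each block is contiguous within $W$, and that the second block is adjacent to both others. Hence $b$ lies between $a$ and $c$. ∎

Suppose that $k$-window models had a learner, and run it on the sample $L_I$. If $I$ has a solution, then $L_I$ belongs to the class and contains its own characteristic sample. The output then defines $L_I$, so its order solves $I$. Checking that order decides BETWEENNESS.

**Theorem 6.2.** Unless P = NP, for no fixed $k\ge3$ are the $k$-window models learnable in polynomial time and data from unordered positive examples. This holds even with no bound on the size of characteristic samples.

**Cycles.** With arbitrary cycles, a learner could be used to find out whether a graph has a Hamiltonian path.

**Theorem 6.3.** Unless NP ⊆ P/poly, the class of all SOAs is not learnable in polynomial time and data from unordered positive examples.

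*Proof.* Fix $m$. We use a standard universal graph. Its symbols are the pairs $(v,N)$ with $v\in\{1,\dots,m\}$, where $N$ is a set of at most three other elements of $\{1,\dots,m\}$. The automaton $A_m$ joins $(v,N)$ and $(v',N')$ in both directions when $v\in N'$ and $v'\in N$. It also has the edges $(s,x)$ and $(x,t)$ for every symbol $x$, and no other edges.

No other SOA on this alphabet defines $L(A_m)$. The words of length at most one determine the edges at $s$ and $t$. The absence of the words $xx$ excludes loops. Given this, $xy$ is accepted exactly when at least one edge joins $x$ and $y$, and $xxy$ is accepted exactly when both edges are present.

Let $G$ be a graph on $\{1,\dots,m\}$ of maximum degree three. Let $w_G$ contain each symbol $(v,N_G(v))$ once. These symbols induce a copy of $G$, so $w_G\in L(A_m)$ if and only if $G$ has a Hamiltonian path. This problem is NP-complete [7].

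Take a characteristic sample of $L(A_m)$ as polynomial-size advice, add $w_G$, and run the learner. If $w_G\in L(A_m)$, completeness and uniqueness force the output $A_m$. Otherwise soundness forces a different output. ∎

One might try to avoid this obstacle by ignoring counts, so that an SOA defines just the family of supports of its words. Cycles then cause an unconditional failure.

**Proposition 6.4.** For the class of support families of SOAs over $2m+1$ symbols, every learner needs a characteristic sample of at least $2^m$ sets for some target.

*Proof.* Take layers $\{a_i,b_i\}$, for $1\le i\le m$, and one more symbol $c$. Connect $s$ to the first layer, each layer to the next, the last layer to $c$, and all layers to $t$. For a set $Z$ of layer symbols that meets every layer, obtain $A_Z$ by also connecting $c$ to $Z$.

The supports that avoid $c$ do not depend on $Z$. For a set $P$ of layer symbols, $P\cup\{c\}$ is a support exactly when $P$ meets every layer and meets $Z$. Necessity is clear. For sufficiency, cross the layers inside $P$, preferring symbols outside $Z$. Each remaining symbol of $P$ lies in $Z$ and can be visited by a further cycle through $c$. Finally, leave through a symbol of $P\cap Z$.

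There are $2^m$ sets $Z$ with exactly one symbol per layer. Compared with taking all layer symbols, each of them removes exactly one support, and these supports are distinct. Fact 3.2 gives the bound. ∎

## 7 Conclusions and future work

Automata inference remains possible for unordered XML. For partially ordered single occurrence automata, a suitable sibling order can be recovered in polynomial time from a quadratic number of positive examples, and ordinary inference then finds the content model exactly. Under standard complexity assumptions, this fails for longer windows and for automata with cycles, when hypotheses come from the same class.

Three questions remain open. The first is whether some inclusion-minimal consistent poSOA can be found in polynomial time when no least one exists. The second is whether restricted cycles, such as those of reducible flow graphs, preserve learnability. The third is whether $k$-window models become learnable when the learner may use a larger class of hypotheses.
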